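# The cp-Rank of Random Matrices with Sparse Factors: Uniqueness and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $A=BB^\top$, where the entries of $B\in\mathbb R^{n\times m}$ are independent, vanish with probability $1-p$, and otherwise follow a fixed positive subgaussian law. For $n^{-1}\log^Cn\le p\le\log^{-C}n$, we determine the cp-rank of $A$ exactly, with high probability, for every $m$ outside a polylogarithmic window around $n/p$. Below the window the cp-rank is $m$, which may be almost quadratic in $n$, and $B$ is essentially the only nonnegative factor. Above the window the square root of $A$ is entrywise positive, and the cp-rank drops to $n$.

**Keywords** Completely positive factorization · cp-rank · copositive matrix · identifiability · random matrix · alternating minimization.

**Mathematics Subject Classification (2010)** 15A23 · 15B48 · 60B20 · 90C25.

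## 1 Introduction.

Our goal is to determine how many columns are needed to factorize a random completely positive matrix. A symmetric matrix $A$ of order $n$ is completely positive when the problem

$$\text{Find } Y\in\mathbb R^{n\times r}\quad\text{s.t.}\quad A=YY^\top,\ Y\ge0\tag{1}$$

is solvable for some $r$. The least such $r$ is the cp-rank $cp(A)$. These matrices form a convex cone $CP_n$. Its dual consists of the copositive matrices, that is, the symmetric $H$ with $y^\top Hy\ge0$ for all $y\ge0$ [3].

Numerical methods for (1) usually take $r$ as an input. The scheme of Behling, Lara and Oviedo [1], which builds on [13], fixes $L\in\mathbb R^{n\times r}$ with $A=LL^\top$ and iterates

$$X_{t+1}\in\arg\min_{X^\top X=I}\|LX-Y_t\|_F,\qquad Y_{t+1}=\max\{LX_{t+1},0\}.\tag{2}$$

Such methods are tested on $A=BB^\top$, where $B\ge0$ is random and has $m$ columns. Experiment 3 of [1] takes $m=2n$. Its authors note that (1) need not be solvable for $r=1.5n+1$, although their runs succeed. This raises a basic question: when can a sum of $m$ random nonnegative rank-one terms be rewritten with fewer terms?

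We consider the model

$$A=BB^\top,\qquad B_{ij}=S_{ij}\,\omega_{ij},\qquad 1\le i\le n,\quad 1\le j\le m.\tag{3}$$

All variables are independent, the $S_{ij}$ are Bernoulli($p$), and the $\omega_{ij}$ are copies of a fixed subgaussian variable $\omega>0$. Examples are $\omega=1$ and the half-normal law used in [1]. We prove that for $n^{-1}\log^Cn\le p\le\log^{-C}n$, with probability tending to one,

$$cp(A)=\begin{cases}m&\text{if } m\le n/(p\log^Cn),\\ n&\text{if } m\ge K(n/p)\log n.\end{cases}\tag{4}$$

Here $C$ is an absolute constant and $K$ depends only on the law of $\omega$. For instance, when $p=n^{-1/2}$, the cp-rank equals the number of terms until there are nearly $n^{3/2}$ of them, and then falls back to $n$.

In the first range we prove more (Theorem 1). The factor $B$ is unique up to trivial operations, and the uniqueness is stable under perturbation. Since $B$ has about $mnp$ nonzero entries and $A$ has $n(n+1)/2$ free entries, uniqueness persists to within a polylogarithmic factor of the parameter count. In the second range, $A^{1/2}$ solves (1) (Theorem 2). The dense case $p=1$, $m=2n$ of [1] belongs to neither range.

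Exact values of the cp-rank above $n$ have been obtained from zero patterns, such as triangle-free graphs [11], and from specially designed copositive matrices with finitely many zeros in the simplex [4]. Shaked-Monderer [17] proves uniqueness for related families, and So and Xu [18] give conditions for the cp-rank to equal the rank. The identifiability theorems for nonnegative factorization in [10,15] assume that the inner dimension equals the rank. The Boolean factorization result [8] also needs at least as many rows as columns. The reconstruction results [2,5] recover random sets from the graph of $A$.

Theorem 1 applies even when $m\gg n$ and $A$ has full rank and no zero entry, so that neither its range nor its graph carries information. We are not aware of an earlier uniqueness theorem for random factors in this regime.

Following the principle of [4], we construct a copositive matrix whose zeros are the rays through the columns of $B$. It must satisfy about $mnp$ linear equations exactly. We solve them by adapting the golfing scheme of Gross [14], with disjoint groups of rows of $B$ supplying the fresh randomness. To prove copositivity, we separate light and heavy terms in the spirit of [12]. We then argue separately near to and far from the zeros, as for the certificates in [6].

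Section 2 contains the preliminaries, and section 3 solves the linear equations. Section 4 proves uniqueness. Section 5 proves the collapse and draws consequences, including some for (2). The last section lists what remains open.

## 2 Remarks on the problem

Columns of matrices are denoted by lower case letters, so $b_j$ is the $j$-th column of $B$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\circ$ for the entrywise product. The vector $y_T$ agrees with $y$ on $T$ and is zero elsewhere, and $\mathbf 1$ is the all-ones vector.

One can always permute the columns of a factor, add zero columns, or split a column into parallel ones. We call $B$ *essentially unique* if every solution of (1), for every $r$, arises from $B$ in this way. Put $\mathcal R=\bigcup_j\mathbb R_+b_j$. The following principle is standard; compare [4,17].

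**Lemma 1** *Let $B\ge0$ and $A=BB^\top$. Suppose that the matrices $b_jb_j^\top$ are linearly independent, and that some copositive $H$ satisfies $\{y\ge0:y^\top Hy=0\}=\mathcal R$. Then $B$ is essentially unique, $cp(A)=m$, and the $b_jb_j^\top$ generate an exposed simplicial face of $CP_n$.*

*Proof* If $Y\ge0$ and $\langle H,YY^\top\rangle=0$, then all columns of $Y$ lie in $\mathcal R$. This identifies the face exposed by $H$. Since $\langle H,A\rangle=0$, it applies to every solution of (1). Collecting parallel columns gives $A=\sum_jt_jb_jb_j^\top$, and linear independence forces $t_j=1$ for all $j$. □

We use three published inequalities, in which $c_0$ is an absolute constant.

**Bernstein's inequality** [19]. Let $M_i$ be independent centered $d_1\times d_2$ matrices with $\|M_i\|\le\beta$. Suppose that $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$ have norm at most $v$. Then $\|\sum M_i\|\le\sqrt{2vt}+\beta t$ with probability at least $1-(d_1+d_2)e^{-t}$. For scalars, it suffices that $\sum\mathbb E|M_i|^q\le\frac12q!\,v\beta^{q-2}$ for all integers $q\ge2$ [7, Theorem 2.10].

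**Talagrand's inequality** [16]. Let $\xi_i$ be independent and centered, and let $\Phi$ be the maximum of finitely many expressions $|\sum_i\lambda_i\xi_i|$. Suppose that each sum has variance at most $v$ and terms bounded by $\beta$. Then $\Phi\le c_0(\mathbb E\Phi+\sqrt{vt}+\beta t)$ with probability at least $1-e^{-t}$.

**Decoupling** [9]. Let $\xi_j$ be independent, let $(\xi'_j)$ be an independent copy, and let $f_{lj}$ take values in a normed space. Then

$$\mathbb P\Big(\big\|\sum_{l\ne j}f_{lj}(\xi_l,\xi_j)\big\|\ge t\Big)\le c_0\,\mathbb P\Big(c_0\big\|\sum_{l\ne j}f_{lj}(\xi_l,\xi'_j)\big\|\ge t\Big).$$

## 3 The golfing method applied to the completely positive factorization.

Let $I_j$ be the support of $b_j$. A copositive $H$ with $b_j^\top Hb_j=0$ satisfies $(Hb_j)_i=0$ for $i\in I_j$. Hence the matrix in Lemma 1 must obey $S\circ(HB)=0$. In this section we show how to turn an approximate solution of this equation into an exact one.

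In sections 3 and 4 we set $\ell=\log n$, $k=np$ and $\varepsilon=\ell^{-C}$. We take $n$ large and assume

$$p\le\varepsilon,\qquad 1/k\le\varepsilon,\qquad mp\le\varepsilon n.\tag{5}$$

In particular $m\le n^2$. The notation $\lesssim$ and $\tilde O(\cdot)$ hides a factor $\ell^{c}$, where $c$ is an absolute constant *independent of $C$*. The constant $C$ is chosen last.

An event is *very likely* if its probability is $1-O(n^{-D})$ for every $D$, uniformly in the parameters. We may intersect polynomially many such events. Unless stated otherwise, Bernstein's inequality is used with $t=\ell^2$.

Scale $\omega$ so that $\mathbb E\omega^2=1$. Truncating it at $\ell/2$ very likely leaves $B$ unchanged. After rescaling again, we may assume that $0<\omega\le\ell$, that $\mathbb E\omega^2=1$, and that $\mu=\mathbb E\omega\le1$ is bounded away from zero.

### 3.1 The framework.

Split the rows into $N=\lceil25\ell\rceil$ fixed groups $R_1,\dots,R_N$, whose sizes differ by at most one. A superscript $a$ on a vector or matrix means that its rows outside $R_a$ are set to zero. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts the mean within each group.

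Bernstein's inequality and (5) show that, very likely, for all $Z,Z'\in\{B,S\}$, all $a$ and all $j\ne l$,

$$\tfrac Nk\langle z_j^a,z'_j\rangle=\tfrac1p\,\mathbb E[Z_{11}Z'_{11}]+\tilde O(k^{-1/2}),\tag{6}$$

$$|I_j\cap I_l|\lesssim\varepsilon k,\qquad\|Z-\mathbb EZ\|\lesssim\sqrt{\varepsilon n}.\tag{7}$$

It follows that $|I_j|\le2k$, $\|b_j\|^2=k(1+\tilde O(\sqrt\varepsilon))$ and $\|S\|\lesssim\sqrt{\varepsilon nk}$. Moreover, the column sums of $(Z-\mathbb EZ)^a$ are $\tilde O(\sqrt k)$.

For $y\in\mathbb R^n$, $G\in\mathbb R^{n\times m}$ and symmetric $\Delta$, define the norms

$$\nu(y)=\Big(\|y\|^2+\frac{\|y\|_1^2}{k}\Big)^{1/2},\qquad\|G\|_\star=\max\Big\{\|G\|_\infty,\frac{\|\Pi G\|}{\sqrt{\varepsilon n}}\Big\},$$

$$[\Delta]=\max\Big\{\|\Delta B\|_\infty,\ \sup_{y,y'\ne0}\frac{|y^\top\Delta y'|}{\nu(y)\nu(y')}\Big\}.$$

Every vector can be written as $y=\int_0^\infty(\mathbf 1_{\{y>s\}}-\mathbf 1_{\{y<-s\}})\,ds$. Let $P_s$ be either family of level sets, possibly intersected with a group. If $y^*$ is the decreasing rearrangement of $|y|$, then

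$$\int_0^\infty|P_s|\,ds\le\sqrt k\,\nu(y),\qquad\int_0^\infty\sqrt{|P_s|}\,ds\le\sum_i\frac{y_i^*}{\sqrt i}\lesssim\nu(y).\tag{8}$$

Call $E\in\mathbb R^{n\times m}$ *negligible* if $\|E\|_\infty+\|S\circ E\|_\star\lesssim\sqrt\varepsilon$. The following matrices are negligible.

- (N1) Any $E$ with $\|E\|_\infty\lesssim\sqrt{\varepsilon/k}$, because $\|S\circ E\|\le\|E\|_\infty\|S\|$.
- (N2) The matrices $\mathbf 1^ad^\top$, $S^a\mathrm{Diag}(d)$ and $B^a\mathrm{Diag}(d)$ with $\|d\|_\infty\lesssim\sqrt\varepsilon$. This follows from (7), because $\Pi Z^a=\Pi(Z-\mathbb EZ)^a$.

A random matrix $G$ is *adapted* to a set $\mathcal A$ of groups if it is a function of the rows of $B$ in these groups, vanishes on all other rows, and satisfies $G=S\circ G$. For $a\notin\mathcal A$ and $Z\in\{B,S\}$, our elementary correction is

$$\Delta_Z(G,a)=\frac Nk\Big(\Pi G\,(\Pi Z^a)^\top+\Pi Z^a\,(\Pi G)^\top\Big).$$

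Put $\gamma_B=1$ and $\gamma_S=\mu$. The next lemma computes the effect of this correction.

**Lemma 2** *Let $G$ be adapted to $\mathcal A$ with $\|G\|_\star\le1$. Let $a\notin\mathcal A$, and put $c_j=\frac Nk\langle g_j,b_j\rangle$. Very likely, $\|c\|_\infty\lesssim1$ and*

$$\Delta_Z(G,a)B-\gamma_ZG-Z^a\mathrm{Diag}(c)\quad\text{is negligible}.$$

*Proof* Condition on the rows outside $R_a$. This fixes $G$, and we may assume that these rows obey (6)–(7). The bound on $c$ follows from (6).

Write $\hat G=\Pi G$, $X=(Z-\mathbb EZ)^a$ and $W=(B-\mathbb EB)^a$. Let $\bar x,\bar w\in\mathbb R^m$ list the column means of $X,W$ over $R_a$. Each of $X,W$ has independent centered entries, bounded by $\ell$ and of variance at most $p$. Also $\|\hat G\|\le\sqrt{\varepsilon n}$ and $\|\hat G\|_\infty\le2$. We have

$$\Delta_Z(G,a)B=\frac Nk\hat GX^\top W-\frac{N|R_a|}{k}\hat G\bar x\,\bar w^\top+\Pi Z^a\Big(\frac Nk\hat G^\top B\Big).\tag{9}$$

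*Step 1: the main terms.* The group means of the columns of $G$ and $Z^a$ are $\tilde O(p)$. Thus $\hat G-G$ and $\Pi Z^a-Z^a$ are sums of at most $N$ matrices of type (N2). By (6), the diagonal of $\frac NkX^\top W$ has entries $\gamma_Z+\tilde O(\sqrt\varepsilon)$, and that of $\frac Nk\hat G^\top B$ has entries $c_j+\tilde O(p)$. These two diagonals therefore contribute $\gamma_ZG+Z^a\mathrm{Diag}(c)$ to (9), up to a negligible matrix.

Bernstein's inequality gives $\|\hat G\bar x\|_\infty\lesssim\sqrt{\varepsilon p}$ and $\|\bar w\|_\infty\lesssim\sqrt{p/n}$. So the middle term of (9) has entries $\tilde O(\sqrt{\varepsilon/n})$ and is negligible by (N1). Two off-diagonal contributions remain.

*Step 2: the off-diagonal part of $X^\top W$.* It contributes

$$\frac Nk\sum_{l\ne j}\langle x_l,w_j\rangle\,\hat g_le_j^\top .$$

This matrix vanishes outside the groups in $\mathcal A$, and on those groups $S$ is fixed. By decoupling in the columns of $B^a$, we may replace $W$ by an independent copy $W'$. We may then restore the terms $l=j$, whose sum is negligible because $|\langle x_j,w'_j\rangle|\lesssim\varepsilon k$.

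It remains to treat $UW'$, where $U=\frac Nk\hat GX^\top$. Bernstein's inequality and (7) give

$$\|U\|_\infty\lesssim\sqrt{\varepsilon/k},\qquad\|U\|\lesssim\varepsilon/p.$$

Given $U$, each entry of $UW'$ has variance $\tilde O(\varepsilon)$ and terms $\tilde O(\sqrt{\varepsilon/k})$. Hence $\|UW'\|_\infty\lesssim\sqrt\varepsilon$. Next,

$$S\circ(UW')=\sum_{i,j}W'_{ij}\,(s_j\circ u_i)e_j^\top$$

is a sum of independent centered matrices of norm $\tilde O(\sqrt\varepsilon)$. One variance parameter is at most $\max_jp\sum_i\|s_j\circ u_i\|^2\lesssim\varepsilon k\le\varepsilon^2n$. The other is at most $p\|(SS^\top)\circ(UU^\top)\|$. By (7), $SS^\top\preceq2mp^2\mathbf 1\mathbf 1^\top+\tilde O(\varepsilon n)I$. The Schur product theorem then bounds this parameter by

$$2mp^3\|U\|^2+\tilde O(p\varepsilon n)\max_i(UU^\top)_{ii}\lesssim\varepsilon^2n.$$

Thus $\|S\circ(UW')\|\lesssim\sqrt\varepsilon\sqrt{\varepsilon n}$, as required.

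*Step 3: the off-diagonal part $T$ of $\frac Nk\hat G^\top B$.* It contributes $XT-\mathbf 1^a\bar x^\top T$. By (6), (7) and the identity $\hat G^\top\mathbb EB=0$,

$$\|T\|_\infty\lesssim\varepsilon,\qquad\max_j\|t_j\|\lesssim\sqrt{\varepsilon/p},\qquad\|T\|\lesssim\varepsilon/p.$$

The conditioning fixes $T$. Bernstein's inequality gives $\|XT\|_\infty\lesssim\sqrt\varepsilon$. The same bound holds for the row average $\bar x^\top T$, so $\mathbf 1^a\bar x^\top T$ is of type (N2).

Finally, $S\circ(XT)=\sum_{l\ne j}T_{lj}(s_j^a\circ x_l)e_j^\top$. Decoupling replaces $S$ by an independent copy $S'$, and

$$S'\circ(XT)=pXT+(S'-\mathbb ES')\circ(XT).$$

The first term has norm $\tilde O(\varepsilon\sqrt{\varepsilon n})$. Given $X$, the second has independent centered entries of size $\tilde O(\sqrt\varepsilon)$. Its variance parameters are $\tilde O(\varepsilon p\max\{m,n\})=\tilde O(\varepsilon^2n)$, so its norm is $\tilde O(\sqrt\varepsilon\sqrt{\varepsilon n})$. This completes the proof. □

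The spectral norm of a correction may be large. It is nevertheless well behaved on vectors whose $\ell_1$ norm is controlled.

**Lemma 3** *Under the assumptions of Lemma 2, very likely $[\Delta_Z(G,a)]\lesssim1$.*

*Proof* Lemma 2 bounds $\|\Delta_Z(G,a)B\|_\infty$. Keep its notation and conditioning. For nonempty $P\subseteq R_a$ and $1\le q\le n$, let

$$\Phi=\max_{|Q|=q}\big|\mathbf 1_Q^\top\hat GX^\top\mathbf 1_P\big|.$$

Each expression is linear in the entries of $X$. Its terms are $\tilde O(q)$, and its variance is at most $p|P|\|\hat G\|^2q\le k|P|q$. Bernstein's inequality also gives

$$\mathbb E\Phi\le q\,\mathbb E\|\hat GX^\top\mathbf 1_P\|_\infty\lesssim q\sqrt{k|P|}.$$

Apply Talagrand's inequality with $t=|P|\ell^2$ and take a union bound over $P$ and $q$. Very likely, for all $P,Q$,

$$\big|\mathbf 1_Q^\top\hat GX^\top\mathbf 1_P\big|\lesssim|Q|\sqrt{k|P|}+|P|\sqrt{k|Q|}+|P||Q|.$$

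Integrating over level sets and using (8) yields $|y^\top\hat GX^\top y'|\lesssim k\,\nu(y)\nu(y')$ for all $y,y'$. The claim follows, since $\Pi Z^a=\Pi X$ and $\nu(\Pi y')\le2\nu(y')$. □

We now iterate, using two new groups in each round.

**Proposition 1** *Assume (5), with $C$ large enough.*

*(i) Very likely, every $G$ with $G=S\circ G$ equals $S\circ(\Delta B)$ for some symmetric $\Delta$ with $[\Delta]\lesssim\|G\|_1$.*

*(ii) If $G$ is adapted to at most two groups, then very likely $\Delta$ can be chosen with $[\Delta]\lesssim\|G\|_\star$.*

*Proof* Let $G$ be adapted to $\mathcal A$, with $\|G\|_\star\le1$ by homogeneity. Take distinct $a,b\notin\mathcal A$. With $c$ as in Lemma 2, the matrix $G'=B^a\mathrm{Diag}(c)$ is adapted to $\mathcal A\cup\{a\}$ and has $\|G'\|_\star\lesssim1$. By (6), $\frac Nk\langle g'_j,b_j\rangle=c_j+\tilde O(\sqrt\varepsilon)$. Put

$$\Delta=\tfrac12\big(\Delta_B(G,a)+\Delta_B(G,b)-\Delta_B(G',b)\big).$$

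Lemma 3 gives $[\Delta]\lesssim1$. By Lemma 2, up to a negligible matrix, $2\Delta B$ equals

$$\big(G+B^a\mathrm{Diag}(c)\big)+\big(G+B^b\mathrm{Diag}(c)\big)-(B^a+B^b)\mathrm{Diag}(c)=2G.$$

The residual $G-S\circ(\Delta B)$ is adapted to $\mathcal A\cup\{a,b\}$. Its $\star$-norm is $\tilde O(\sqrt\varepsilon)$, which is at most $1/e$ for large $C$.

Starting from at most two groups, we have enough groups for $\lceil10\ell\rceil$ rounds. Since $nm\le n^3$, the sum $\Delta$ of the corrections satisfies

$$[\Delta]\lesssim\|G\|_\star,\qquad\|G-S\circ(\Delta B)\|_1\le n^{-7}\|G\|_\star.\tag{10}$$

Apply (10) to each of the $nm$ matrices $S_{ij}e_ie_j^\top$, whose $\star$-norms are at most one. By linearity, every $G=S\circ G$ then has a correction with $[\Delta]\lesssim\|G\|_1$ and a residual of $\ell_1$ norm at most $\frac12\|G\|_1$. Summing a geometric series proves (i). Applying (i) to the residual in (10) proves (ii). □

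## 4 Uniqueness analysis.

From now on let $u_j=b_j/\|b_j\|$. For a single column, the form

$$\|y\|^2-\langle u_j,y\rangle^2+\frac{(\mathbf 1^\top y)^2-\langle s_j,y\rangle^2}{k}$$

is nonnegative on the orthant and vanishes there only on $\mathbb R_+b_j$. We subtract centered versions of the two negative terms for all $j$ at once. For $Z\in\{B,S\}$, put

$$F_Z=\frac1{N-1}\sum_{a<b}\Delta_Z(Z^a,b),\qquad H_0=I+\frac{\mathbf 1\mathbf 1^\top}k-F_B-F_S.\tag{11}$$

The next lemma says that, for each vector $y$, all but a few columns nearly cancel in $y^\top F_Zy$.

**Lemma 4** *Let $\theta=\varepsilon^{1/40}$ and $M=3\theta^{-6}$. Very likely, for every $y\in\mathbb R^n$ and every index $j_0$, there is a set $J\ni j_0$ with $|J|\le M$ such that, for both $Z\in\{B,S\}$,*

$$y^\top F_Zy\le\frac1k\sum_{j\in J}\langle z_j,\Pi y\rangle^2+\tilde O(\theta)\,\nu(y)^2.$$

*Proof* Let $X=Z-\mathbb EZ$. For a set $Q$ of rows, put

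$$x_j(Q)=\sum_{i\in Q}X_{ij},\qquad\tau(Q)=\theta\big(|Q|+\sqrt{k|Q|}\big).$$

Call $j$ *light for $Q$* if $|x_j(Q)|\le\tau(Q)$, and *heavy* otherwise.

*Step 1: light columns.* Let $P,Q$ lie in different groups, with $|P|\ge|Q|\ge1$. Condition on the group of $Q$. By (7), $\sum_jx_j(Q)^2\lesssim\varepsilon n|Q|$. Bernstein's inequality with $t=|P|\ell^2$ gives

$$\Big|\sum_{j\text{ light for }Q}x_j(P)x_j(Q)\Big|\lesssim|P|\sqrt{\varepsilon k|Q|}+|P|\tau(Q)\lesssim|P|\tau(Q).\tag{12}$$

There are at most $(n+1)^{2q}$ pairs with $|P|=q$. So, very likely, (12) holds for all pairs. The rest of the proof is deterministic.

*Step 2: heavy columns.* We have $|x_j(Q)|\le\ell|I_j\cap Q|+p|Q|$ and $p\le\theta/2$. Thus a heavy column satisfies $|I_j\cap Q|\ge\tau(Q)/(2\ell)$. Since $|I_j\cap Q|\le\min\{2k,|Q|\}$, it follows for large $C$ that

$$|Q|\le k/\theta^2,\qquad|I_j\cap Q|\ge\theta^3k.\tag{13}$$

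The positive and negative level sets of $\Pi y$ within the groups form $2N$ nested families. Let $\Omega$ be the union of all their members of size at most $k/\theta^2$. Then $|\Omega|\le2Nk/\theta^2\le k/\theta^3$. Define

$$J=\{j_0\}\cup\{j:|I_j\cap\Omega|\ge\theta^3k\}.$$

By (13), $J$ contains every column that is heavy for one of these level sets. If $\lceil2\theta^{-6}\rceil$ supports met $\Omega$ in at least $\theta^3k$ points, inclusion–exclusion and (7) would give

$$|\Omega|\ge2k/\theta^3-\tilde O(\theta^{-12}\varepsilon k)>k/\theta^3.$$

This is impossible, so $|J|\le M$.

*Step 3: summation.* With $\alpha_{ja}=\langle x_j^a,\Pi y\rangle$, we have

$$y^\top F_Zy=\frac{N}{(N-1)k}\sum_j\sum_{a\ne b}\alpha_{ja}\alpha_{jb}.$$

By Cauchy–Schwarz, $\frac N{N-1}\sum_{a\ne b}\alpha_{ja}\alpha_{jb}\le(\sum_a\alpha_{ja})^2=\langle z_j,\Pi y\rangle^2$. This handles $j\in J$.

For the other columns, put $d_i=1+|\{j\in J:i\in I_j\}|$ and $d(P)=\sum_{i\in P}d_i$. Since $Mp\le1$, we have $\sum_{j\in J}|x_j(P)|\lesssim d(P)$. Remove the light members of $J$ from the sum in (12). For any two level sets in different groups, whichever is larger, we obtain

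$$\Big|\sum_{j\notin J}x_j(P)x_j(Q)\Big|\lesssim d(P)\tau(Q)+d(Q)\tau(P).\tag{14}$$

By (7), only $\tilde O(M^2\varepsilon k)$ rows have $d_i>2$. Hence each family of level sets satisfies

$$\int_0^\infty d(P_s)\,ds\lesssim\|\Pi y\|_1+M^2\sqrt{\varepsilon k}\,\|\Pi y\|\lesssim\sqrt k\,\nu(y).$$

Also $\int_0^\infty\tau(P_s)\,ds\lesssim\theta\sqrt k\,\nu(y)$ by (8). Integrating (14) gives $|\sum_{j\notin J}\alpha_{ja}\alpha_{jb}|\lesssim\theta k\,\nu(y)^2$ for $a\ne b$. Summing over $a,b$ proves the lemma. □

We can now build the certificate.

**Proposition 2** *Assume (5), with $C$ large enough, and let $\eta=\ell^{-6}$. Very likely, there is a symmetric $H$ with $\|H\|_\infty\lesssim1$ and the following properties.*

*(i) For every $j$, $(Hb_j)_i=0$ if $i\in I_j$, and $(Hb_j)_i\ge\mu/2$ otherwise.*

*(ii) For every $y\in\mathbb R^n$ and every $j_0$, there are pairwise disjoint sets $T_j\subseteq I_j$, with $T_{j_0}=I_{j_0}$, such that*

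$$y^\top Hy\ge\Big(\|y\|^2-\sum_j\langle u_j,y_{T_j}\rangle^2\Big)+\frac1k\Big((\mathbf 1^\top y)^2-\sum_j(\mathbf 1^\top y_{T_j})^2\Big)-\eta\,\nu(y)^2.\tag{15}$$

*Proof* The matrix $Z^a$ is adapted to one group and has $\|Z^a\|_\star\lesssim1$. By Lemma 2 and (6), $\Delta_Z(Z^a,b)B-\gamma_Z(Z^a+Z^b)$ is negligible. Moreover,

$$\frac{\mathbf 1\mathbf 1^\top B}k=\mu\mathbf 1\mathbf 1^\top+\sum_{a,b}\mathbf 1^a\,\frac{(\mathbf 1^b)^\top(B-\mathbb EB)}k,$$

and each summand is of type (N2). Consequently

$$H_0B=\mu(\mathbf 1\mathbf 1^\top-S)+E,$$

where $E$ is a sum of $O(N^2)$ negligible matrices. Each of them, after entrywise multiplication by $S$, is adapted to at most two groups.

Apply Proposition 1(ii) to each piece. This gives a symmetric $\Delta$ with $S\circ(\Delta B)=S\circ E$ and $[\Delta]\lesssim\sqrt\varepsilon$. Set $H=H_0-\Delta$. Then $S\circ(HB)=0$, and the other entries of $HB$ are $\mu+\tilde O(\sqrt\varepsilon)$, which proves (i). Lemma 3 gives $[F_Z]\lesssim1$, and testing on coordinate vectors yields $\|H\|_\infty\lesssim1$.

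For (ii), take $J$ from Lemma 4. Assign each row of $\bigcup_{j\in J}I_j$ to one $j\in J$ whose support contains it, choosing $j_0$ whenever possible. Let $T_j$ be the set of rows assigned to $j$, so that $T_j=\emptyset$ for $j\notin J$. For $j\in J$, (7) gives $|I_j\setminus T_j|\lesssim M\varepsilon k$. Therefore

$$|\langle z_j,\Pi y-y_{T_j}\rangle|\le\|z_j\|_1\|\Pi y-y\|_\infty+\ell\sqrt{|I_j\setminus T_j|}\,\|y\|\lesssim\big(p+\sqrt{M\varepsilon}\big)\sqrt k\,\nu(y).$$

In the bound of Lemma 4, we may thus replace $\Pi y$ by $y_{T_j}$, and $b_j/\sqrt k$ by $u_j$. The total cost is $\tilde O(M^{3/2}\sqrt\varepsilon)\nu(y)^2=\tilde O(\theta)\nu(y)^2$. Together with $[\Delta]\lesssim\sqrt\varepsilon$, this gives (15) with error $\tilde O(\theta)\nu(y)^2$. For large $C$, that error is at most $\eta\,\nu(y)^2$. □

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $A$ be given by (3), with*

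$$\frac{\log^Cn}{n}\le p\le\frac1{\log^Cn},\qquad1\le m\le\frac{n}{p\log^Cn}.$$

*For every fixed $D$, the following hold with probability $1-O(n^{-D})$.*

*(a) The factor $B$ is essentially unique, $cp(A)=m$, and the matrices $b_jb_j^\top$ generate an exposed simplicial face of $CP_n$.*

*(b) For every $r$ and every nonnegative $Y\in\mathbb R^{n\times r}$,*

$$\sum_{l=1}^r\mathrm{dist}(y_l,\mathcal R)^2\le(\log n)^C\,\|YY^\top-A\|_1.$$

*Proof* The assumptions are those of (5). We claim that the matrix $H$ of Proposition 2 satisfies

$$y^\top Hy\ge\eta\,\mathrm{dist}(y,\mathcal R)^2\qquad\text{for all }y\ge0.\tag{16}$$

Normalize so that $\nu(y)=1$. The distance is then at most one, so we may assume $y^\top Hy\le\eta$.

*Step 1: $y$ is close to a ray.* Apply (15) with any $j_0$. Put $t=\|y\|_1/\sqrt k$ and $t_j=\|y_{T_j}\|_1/\sqrt k$, and relabel so that $t_1$ is the largest $t_j$. Both bracketed terms in (15) are nonnegative, so

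$$\|y\|^2-\sum_j\langle u_j,y_{T_j}\rangle^2\le2\eta,\qquad(t-t_1)^2\le t^2-tt_1\le t^2-\sum_jt_j^2\le2\eta.$$

Since $\|u_j\|_\infty\le2\ell/\sqrt k$, we have

$$\sum_{j\ne1}\langle u_j,y_{T_j}\rangle^2\le4\ell^2(t-t_1)^2\le8\ell^2\eta.$$

Write $y=\alpha u_1+z$, where $\alpha=\langle u_1,y\rangle\ge\langle u_1,y_{T_1}\rangle$. Split $z=v+w$, with $v$ supported on $I_1$ and $w\ge0$ supported outside $I_1$. Put $\rho=\|w\|_1/\sqrt k$. The preceding bounds give

$$\|z\|^2\le10\ell^2\eta,\qquad\rho\le\sqrt{2\eta}.\tag{17}$$

As $\|v\|_1\le\sqrt{2k}\,\|z\|$, we have $\nu(z)^2\le5\|z\|^2+2\rho^2=o(1)$. Since $\nu(u_1)\le\sqrt3$, it follows that $\alpha\ge1/2$.

*Step 2: growth near the ray.* Proposition 2(i) gives

$$y^\top Hy=2\alpha\,w^\top Hu_1+z^\top Hz\ge\frac\mu4\rho+z^\top Hz.$$

Apply (15) to $z$ with $j_0=1$. Now $z_{T_1}=v$ is orthogonal to $u_1$, and $z_{T_j}=w_{T_j}$ for $j\ne1$. Hence

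$$z^\top Hz\ge\|z\|^2+\frac{(\mathbf 1^\top z)^2-(\mathbf 1^\top v)^2}{k}-(4\ell^2+1)\rho^2-\eta\,\nu(z)^2\ge\frac12\|z\|^2-3\|z\|\rho-5\ell^2\rho^2.$$

By (17), $3\|z\|+5\ell^2\rho=o(1)$. So $y^\top Hy\ge\frac12\|z\|^2$, which proves (16).

*Step 3: conclusion.* By (16) and Proposition 2(i), $H$ is copositive, and its zero set in the orthant is $\mathcal R$. We also have

$$V=S\circ V\ \text{ and }\ VB^\top+BV^\top=0\quad\Longrightarrow\quad V=0.\tag{18}$$

Indeed, such a $V$ is orthogonal to $S\circ(\Delta B)$ for every symmetric $\Delta$. By Proposition 1(i), it is orthogonal to itself.

Taking $V=B\,\mathrm{Diag}(d)$ in (18) shows that the $b_jb_j^\top$ are linearly independent. Lemma 1 now gives (a). For (b), sum (16) over the columns of $Y$ and use

$$\langle H,YY^\top\rangle=\langle H,YY^\top-A\rangle\le\|H\|_\infty\|YY^\top-A\|_1.\qquad\square$$

## 5 The collapse of the cp-rank.

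In this section we return to the untruncated law, scaled so that $\mathbb E\omega^2=1$, and put $\mu=\mathbb E\omega$. Constants in $O(\cdot)$ depend only on this law.

### 5.1 Positivity of the square root.

**Theorem 2** *There is a constant $K$, depending only on the law of $\omega$, with the following property. Let $A$ be given by (3), with $n^{-1}\log^2n\le p\le1/2$ and $m\ge K(n/p)\log n$. With probability tending to one, $A$ is positive definite and $A^{1/2}$ is entrywise positive. In particular, $cp(A)=n$.*

*Proof* Let $\sigma^2=\mathrm{Var}\,B_{11}\in[p/2,p]$, and let $\kappa=p\mu/\sigma\ge\mu\sqrt p$. Put

$$a=\frac{B\mathbf 1}{\sigma m},\qquad W=\frac{B(I-\mathbf 1\mathbf 1^\top/m)}{\sigma\sqrt m},\qquad\Sigma=WW^\top.$$

Then $\bar A=A/(m\sigma^2)$ equals $\Sigma+aa^\top$.

*Step 1: norm estimates.* The scalar Bernstein inequality shows that, with probability tending to one, $a_i=(1+o(1))\kappa$ uniformly in $i$. It also shows that, except with probability $m^{-10}$, all columns of $(B-\mathbb EB)/(\sigma\sqrt m)$ have norm at most $h$, where

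$$h^2=O\Big(\frac{np+\log m}{mp}\Big).$$

The columns of $W$ then have norm at most $2h$.

Truncate the former columns at norm $h$, which changes the expected sum of their outer products by $o(1)$, and apply the matrix Bernstein inequality. The matrix $\Sigma$ is the untruncated sum minus $(a-\mathbb Ea)(a-\mathbb Ea)^\top$, and $\mathbb E\|a-\mathbb Ea\|^2=n/m=O(h^2)$. Thus, provided $h^2\log n\le1$, with probability tending to one

$$\|\Sigma-I\|=O\big(h\sqrt{\log n}\big)+o(1).\tag{19}$$

Write $m=\lambda(n/p)\log n$, with $\lambda\ge K$. Then $h^2\log n=O(p(1+\log\lambda)/\lambda)$. For large $K$, it follows that $\|\Sigma-I\|\le1/2$.

*Step 2: resolvent estimates.* Let $Q_t=(\Sigma+tI)^{-1}$ for $t\ge0$. Denote row $i$ of $W$ by $W_{i\cdot}$, and let a subscript $(i)$ delete the index $i$. The Schur complement formula gives

$$(Q_tv)_i=(Q_t)_{ii}\big(v_i-W_{i\cdot}\,q\big),\qquad q=W_{(i)}^\top(\Sigma_{(i)}+tI)^{-1}v_{(i)}.\tag{20}$$

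Take $v=a$ or a coordinate vector. Then $q$ is independent of row $i$ of $B$. It is orthogonal to $\mathbf 1$, so

$$W_{i\cdot}\,q=\frac1{\sigma\sqrt m}\sum_j(B_{ij}-\mathbb EB_{ij})q_j.$$

Step 1, restricted to the other rows, gives $\|q\|\le4\|v\|/(1+t)$ and $\|q\|_\infty\le4h\|v\|/(1+t)$. By the scalar Bernstein inequality, except with conditional probability $n^{-10}$,

$$(1+t)|W_{i\cdot}\,q|\le O\Big(\sqrt{\frac{\log n}m}+\frac{h\log n}{\sqrt{mp}}\Big)\|v\|\le\delta\sqrt{\frac pn}\,\|v\|,\qquad\delta=O(K^{-1/2}).$$

The left side is $O(\|v\|)$-Lipschitz as a function of $1/(1+t)\in(0,1]$. Use a grid of $n^2$ points and a union bound. After doubling $\delta$, the estimate holds for all $t$, all $i$ and all these $v$ simultaneously.

Choose $K$ so that $\delta\le\mu/400$. Since $1/2\le(1+t)(Q_t)_{ii}\le2$, (20) yields, for $i\ne i'$,

$$|(Q_t)_{ii'}|\le\frac{2\delta\sqrt{p/n}}{(1+t)^2},\qquad(Q_ta)_i\ge\frac{\kappa}{4(1+t)}.\tag{21}$$

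*Step 3: the square root.* Use $\bar A^{1/2}=\pi^{-1}\int_0^\infty t^{-1/2}\bar A(\bar A+tI)^{-1}dt$ and the Sherman–Morrison formula. For $i\ne i'$ they give

$$\pi(\bar A^{1/2})_{ii'}=\int_0^\infty\sqrt t\,\frac{(Q_ta)_i(Q_ta)_{i'}}{1+a^\top Q_ta}\,dt-\int_0^\infty\sqrt t\,(Q_t)_{ii'}\,dt.$$

The first integrand is positive by (21). For $t\ge\|a\|^2\ge1$, its denominator is at most $3$. The first integral is therefore at least

$$\int_{\|a\|^2}^\infty\frac{\kappa^2}{192\,t^{3/2}}\,dt=\frac{\kappa^2}{96\|a\|}\ge\frac{\mu}{100}\sqrt{\frac pn}.$$

The second integral has absolute value at most $\pi\delta\sqrt{p/n}$, which is smaller. So the off-diagonal entries of $A^{1/2}$ are positive. Its diagonal entries are positive because it is positive definite. Hence $n=\mathrm{rank}\,A\le cp(A)\le n$. □

Theorems 1 and 2 together prove (4).

### 5.2 Consequences.

The first corollary shows that the uniqueness in Theorem 1 is not caused by zero entries or by rank deficiency.

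**Corollary 1** *Under the assumptions of Theorem 1, suppose also that $m\ge\max\{n\log^2n,\ 3p^{-2}\log n\}$. With probability tending to one, $A$ is positive definite and entrywise positive, lies on the boundary of $CP_n$, and has cp-rank $m$. Such values of $m$ exist for large $n$ whenever $n^{-1}\log^{C+3}n\le p\le\log^{-C-3}n$.*

*Proof* An off-diagonal entry vanishes with probability $(1-p^2)^m\le n^{-3}$. Estimate (19) applies with $h^2=O(n/m)$ and gives positive definiteness. The other properties follow from Theorem 1. □

Next we return to the alternating minimization scheme of [1].

**Corollary 2** *Under the assumptions of Theorem 1, the following hold with probability tending to one. Problem (1) is infeasible for every $r<m$. For $r=m$, the iteration (2) converges linearly to $B$ from every $Y_0$ in some neighborhood of $B$. The neighborhood and the rate may depend on $B$.*

*Proof* The first claim is part of Theorem 1(a). For $r=m$, the set $\{LX:X^\top X=I\}$ is a compact smooth manifold containing $B$. Let $\mathcal T$ be its tangent space at $B$, and let

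$$\mathcal K=\{V:V_{ij}\ge0\text{ whenever }B_{ij}=0\}.$$

If $V\in\mathcal T\cap\mathcal K$, then $VB^\top+BV^\top=0$, so $\langle HB,V\rangle=0$. Proposition 2(i) forces $V=S\circ V$, and (18) gives $V=0$.

By compactness, there is $\varrho<1$ such that the projection onto $\mathcal K$ satisfies $\|P_{\mathcal K}V\|_F\le\varrho\|V\|_F$ for all $V\in\mathcal T$. Near $B$, the iteration reads

$$Y_{t+1}-B=P_{\mathcal K}P_{\mathcal T}(Y_t-B)+o(\|Y_t-B\|_F),$$

which proves linear convergence. □

In particular, suppose that the entries in Experiment 3 of [1] are retained independently with probability $p$, where $n^{-1}\log^Cn\le p\le\frac12\log^{-C}n$. Then the instance with $r=1.5n+1$ is infeasible with high probability.

## 6 Concluding remarks

For the sparse model (3), with $n^{-1}\log^Cn\le p\le\log^{-C}n$, we have determined the cp-rank outside a polylogarithmic window around $m=n/p$. Below the window no term can be saved, and $A$ determines its terms. Above it $n$ terms suffice, and one matrix square root finds them.

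The results are asymptotic, and we have not optimized $C$. We do not know the cp-rank inside the window, nor whether the loss of uniqueness and the collapse to $n$ occur at the same point.

The certificate is built from $B$, so Theorem 1 gives no efficient way to recover $B$ from $A$, and Corollary 2 is only local. The matrices of Corollary 1 are easy to generate and, for large $n$, have a known and essentially unique solution with high probability. Whether a polynomial-time method can factorize them throughout that range remains open.
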